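# A short proof of interiority for penalized optimal control problems with state and input constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

This note gives a short, self-contained proof of the interiority theorem of Malisani, Chaplais and Petit. The system is nonlinear, with locally Lipschitz data, dynamics of at most linear growth, a fixed initial state and a free final state. The control takes its values in a product of compact convex neighborhoods of the origin, and some admissible control is assumed to satisfy the state constraints strictly. For a monotone state penalty with a nonintegrable singularity, and a continuous control penalty that diverges at the boundary, every minimizer of the penalized problem stays uniformly away from all the constraints. The proof consists in switching the control off wherever its penalty is large. It uses no convexity or derivative of the penalties, and no adjoint state. The inequalities of Gronwall and Markov are the only estimates quoted.

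KEY WORDS: optimal control; state constraints; input constraints; interior penalty; needle variations

## 1. INTRODUCTION

This note is concerned with the theorem that justifies interior penalty methods for constrained optimal control problems. These methods add to the cost a term that diverges near the constraints, and then let the weight of this term tend to zero [2]. They are useful when the penalized solutions are strictly interior, since the constraints can then be dropped. In finite dimension, this follows from the finiteness of the penalty. For an integral penalty it does not, because an unbounded function may have a finite integral.

The question has been studied in several settings. Input constraints are treated in [3] with logarithmic penalties, and in [4] with general penalties for linear-quadratic problems. For state constraints, Schiela [5, Lemma 7.1] showed that a Hölder continuous state cannot reach the boundary when a barrier of high enough order is integrable along it; see also [6, Remark 3.3]. Malisani, Chaplais and Petit [1] proved interiority for nonlinear systems with state constraints and general convex input sets. Their Theorem 2 is the subject of this note. The later papers [7, 8] consider logarithmic penalties, mixed constraints and endpoint conditions, under additional accessibility and qualification assumptions. They estimate the derivative of the barrier along a comparison trajectory. We do not address that setting.

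In [1], the state is handled through the measure of the time spent near a constraint. The control is then contracted by a factor $1-2\alpha$ wherever it is $\alpha$-close to saturation. The gain and the loss caused by this contraction both vanish with $\alpha$. Their rates must therefore be compared, which calls for the convexity and the derivative of the penalty.

We avoid this comparison by using a large variation on a small set: the control is replaced by $0$ wherever its penalty exceeds a level $M$. Per unit of time, this saves at least $\epsilon M$, where $\epsilon$ is the weight of the penalty, and it costs at most a constant. For large $M$, an optimal control therefore spends no time above that level.

The ingredients are classical. Changing a control on a set of small measure is the needle variation of [9]. Setting a derivative to zero where it is too costly is a device of regularity theory in the calculus of variations; see [10, Lemma 2.20]. Our bound is also what one expects from comparing the Hamiltonian at the optimal control with its value at $0$. That route would require a minimum principle valid for singular integrands, whereas none is needed here. The argument for the state follows the principle of [1, 5]. Our contribution is the resulting proof, which we have not found in the literature, and the weaker hypotheses that it allows.

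Section 2 states the problem. Sections 3 and 4 prove the interiority of the state and of the control. Sections 5 and 6 derive the change of variables and the convergence results of [1], and Section 7 concludes. Appendix A recalls the properties of gauges, and Appendix B covers bounded control penalties. No result of [1] is used in the proofs.

## 2. SETTING, ASSUMPTIONS, AND OUTLINE OF THE CONTRIBUTION

We consider the cost and the dynamics

$$J(u)=\int_0^T \ell(x^u,u)\,dt,\qquad \dot x^u=f(x^u,u),\qquad x^u(0)=x_0\in\mathbb R^n \tag{1}$$

under the state constraints $g_j(x^u(t))\leqslant 0$, $j=1,\dots,q$. The control takes its values in $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_p\subset\mathbb R^m$, where each $\mathcal C_i\subset\mathbb R^{m_i}$ is compact, convex, and has $0$ in its interior. The functions $f$, $\ell$ and $g_j$ are locally Lipschitz, and $\|f(x,z)\|\leqslant D(1+\|x\|)$ for all $x\in\mathbb R^n$ and $z\in\mathcal C$. Norms on finite-dimensional spaces are Euclidean. We set $R=\max_{z\in\mathcal C}\|z\|$ and write $|E|$ for the Lebesgue measure of $E$.

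The gauge of $\mathcal C_i$ is $G_i(z)=\inf\{\lambda>0 : z\in\lambda\mathcal C_i\}$. It is continuous, positively homogeneous and positive away from $0$, and $\mathcal C_i=\{G_i\leqslant1\}$ (Appendix A). With the notation of [1], let

$$\begin{aligned}
\mathcal U&=\{u\in L^\infty([0,T],\mathbb R^m) : u(t)\in\mathcal C\ \text{a.e.}\}\\
\mathcal U^{\rm strict}&=\{u\in\mathcal U : \max_i\operatorname*{ess\,sup}_t G_i(u_i(t))<1\}\\
\mathcal X&=\{u\in\mathcal U : g_j(x^u(t))\leqslant0\ \text{for all } j,t\}\\
\mathcal X^{\rm strict}&=\{u\in\mathcal U : g_j(x^u(t))<0\ \text{for all } j,t\}
\end{aligned}$$

For brevity, the condition $u\in\mathcal U$ is included in the last two sets.

### 2.1. The penalized problem

**Assumption 1** (Initial state). $g_j(x_0)<0$ for all $j$.

**Assumption 2** (State penalty). The function $\gamma_g:\mathbb R\to[0,+\infty)$ vanishes on $[0,+\infty)$. It is nondecreasing and locally Lipschitz on $(-\infty,0)$, and

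$$\int_0^1\gamma_g(-s)\,ds=+\infty \tag{2}$$

**Assumption 3** (Control penalty). The function $\gamma_u:[0,1]\to[0,+\infty]$ is finite and continuous on $[0,1)$, with $\gamma_u(0)=0$ and $\lim_{s\uparrow1}\gamma_u(s)=\gamma_u(1)=+\infty$.

Define $\beta(z)=\sum_i\gamma_u(G_i(z_i))$ for $z\in\mathcal C$, and

$$P_g(u)=\int_0^T\sum_j\gamma_g(g_j(x^u))\,dt,\qquad P_u(u)=\int_0^T\beta(u)\,dt$$

For $\epsilon>0$, the penalized problem is

$$\min_{u\in\mathcal U}\ K(u,\epsilon)=J(u)+\epsilon P_g(u)+\epsilon P_u(u) \tag{3}$$

Assumption 3 shows that $\beta(0)=0$ and that, for $u\in\mathcal U$,

$$u\in\mathcal U^{\rm strict}\iff \beta(u(\cdot))\ \text{is essentially bounded} \tag{4}$$

### 2.2. Standard bounds on the trajectories

**Proposition 1** (Lipschitz bounds). The trajectories $x^u$, $u\in\mathcal U$, are defined on $[0,T]$ and uniformly bounded. There is $L>0$ such that, for all $u,v\in\mathcal U$, all $s,t\in[0,T]$ and all $j$,

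$$|g_j(x^u(t))-g_j(x^u(s))|\leqslant L|t-s|,\qquad \|x^u-x^v\|_{L^\infty}\leqslant L\|u-v\|_{L^1} \tag{5}$$

*Proof.* By the growth condition and Gronwall's inequality, the trajectories stay in the closed ball $B$ of center $0$ and radius $(1+\|x_0\|)e^{DT}$. Let $k>0$ bound $\|f\|$ and the Lipschitz constants of $f$ and of the $g_j$ on $B\times\mathcal C$. The first estimate holds with the constant $k^2$. Moreover,

$$\|x^u(t)-x^v(t)\|\leqslant k\int_0^t\|x^u-x^v\|\,ds+k\|u-v\|_{L^1}$$

so Gronwall's inequality gives the second with the constant $ke^{kT}$. □

In particular, $J$ is bounded on $\mathcal U$, and $K(u,\epsilon)$ is finite exactly when both penalties are.

### 2.3. Outline of the contribution

We prove that, under Assumptions 1–3 and if $\mathcal X^{\rm strict}\neq\emptyset$, every solution of (3) lies in $\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$.

This contains Theorem 2 of [1]. The state penalties used there are $C^1$, convex and increasing on $(-\infty,0)$, with $s\gamma_g(-s)\to+\infty$ as $s\downarrow0$, so they satisfy Assumption 2. The control penalties satisfy Assumption 3, and are in addition $C^1$ and strictly convex. In particular, the constructive choice

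$$\gamma_g(x)=(-x)^{-n_g}\ \ (x<0),\qquad \gamma_u(s)=-s\log(1-s) \tag{6}$$

is covered for $n_g>1$, as in [1], and also for $n_g=1$. We need no smoothness of the boundaries $\partial\mathcal C_i$. The condition $\mathcal X^{\rm strict}\neq\emptyset$ is implicit in [1, Theorem 2] and cannot be omitted (Remark 1).

## 3. INTERIORITY OF THE STATE

The state moves at a bounded speed, so it cannot reach a constraint without paying the divergent integral (2). This gives the first main result, which contains [1, Theorem 1].

**Theorem 1** (Finite state penalty). Under Assumptions 1 and 2, a control $u\in\mathcal U$ satisfies $P_g(u)<+\infty$ if and only if $u\in\mathcal X^{\rm strict}$.

*Proof.* If $u\in\mathcal X^{\rm strict}$, the integrand of $P_g(u)$ is continuous on $[0,T]$. Otherwise, some $g_j(x^u)$ has a first zero $\tau>0$. By (5), $-L(\tau-t)\leqslant g_j(x^u(t))<0$ for $t<\tau$. Hence

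$$P_g(u)\geqslant\int_0^\tau\gamma_g(-L(\tau-t))\,dt=\frac1L\int_0^{L\tau}\gamma_g(-s)\,ds=+\infty\qquad\square$$

## 4. INTERIORITY OF THE CONTROL

### 4.1. The regular part of the cost

Near a strictly feasible trajectory, the state penalty is an ordinary Lipschitz running cost. We group it with $J$ and set $F_\epsilon=J+\epsilon P_g$.

**Proposition 2** (Local Lipschitz bound). Under Assumption 2, let $u\in\mathcal X^{\rm strict}$ and $\epsilon\geqslant0$. There are $\rho,\Lambda>0$ such that every $v\in\mathcal U$ with $\|v-u\|_{L^1}\leqslant\rho$ satisfies

$$v\in\mathcal X^{\rm strict},\qquad |F_\epsilon(v)-F_\epsilon(u)|\leqslant\Lambda\|v-u\|_{L^1}$$

*Proof.* For some $r>0$, the closed $r$-neighborhood $N$ of the compact curve $x^u([0,T])$ lies in the open set $\{\max_j g_j<0\}$. On the compact set $N\times\mathcal C$, the integrand $\ell(x,z)+\epsilon\sum_j\gamma_g(g_j(x))$ has a Lipschitz constant $k>0$. Take $\rho=r/L$. By (5), $x^v$ stays in $N$, and the bound holds with $\Lambda=k(TL+1)$. □

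### 4.2. Switching the control off

**Definition 1** (Switched-off control). For $u\in\mathcal U$ and $M>0$, let

$$E_M=\{t\in[0,T] : \beta(u(t))>M\},\qquad u^M(t)=\begin{cases}0&\text{if } t\in E_M\\ u(t)&\text{otherwise}\end{cases}$$

**Proposition 3** (Switching off lowers the cost). Under Assumptions 1–3, let $\epsilon>0$ and let $u\in\mathcal U$ satisfy $K(u,\epsilon)<+\infty$. For all large $M$,

$$u^M\in\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict},\qquad K(u^M,\epsilon)\leqslant K(u,\epsilon)-|E_M| \tag{7}$$

*Proof.* Since $\beta(u^M)\leqslant M$, we have $u^M\in\mathcal U^{\rm strict}$ by (4). Theorem 1 gives $u\in\mathcal X^{\rm strict}$, so Proposition 2 provides $\rho$ and $\Lambda$, which do not depend on $M$. By Markov's inequality,

$$\|u^M-u\|_{L^1}\leqslant R\,|E_M|\leqslant \frac{R\,P_u(u)}{M}$$

For large $M$ this is at most $\rho$. Then $u^M\in\mathcal X^{\rm strict}$ and

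$$K(u^M,\epsilon)-K(u,\epsilon)=F_\epsilon(u^M)-F_\epsilon(u)-\epsilon\int_{E_M}\beta(u)\,dt\leqslant(\Lambda R-\epsilon M)\,|E_M|$$

It remains to take $\epsilon M\geqslant\Lambda R+1$. □

### 4.3. Second main result

**Theorem 2** (Interiority of the minimizers). Under Assumptions 1–3, suppose that $\mathcal X^{\rm strict}\neq\emptyset$, and let $\epsilon>0$. Then every solution of (3) belongs to $\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$. This applies in particular to the penalties (6) with $n_g\geqslant1$.

*Proof.* Take $w\in\mathcal X^{\rm strict}$. For $\theta<1$ close to $1$, the control $\theta w$ is in $\mathcal U^{\rm strict}$ by homogeneity of the gauges, and in $\mathcal X^{\rm strict}$ by Proposition 2. Its cost is finite, so any solution $u$ of (3) has a finite cost. For large $M$, (7) and the optimality of $u$ force $|E_M|=0$. Thus $u=u^M$ almost everywhere, and $u\in\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$. □

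**Corollary 1** (Equivalent problems). Under the assumptions of Theorem 2, let $\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}\subset\mathcal S\subset\mathcal U$. Then $K(\cdot,\epsilon)$ has the same infimum and the same minimizers over $\mathcal S$ as over $\mathcal U$.

*Proof.* The infima agree by (7). The minimizers over $\mathcal U$ lie in $\mathcal S$ by Theorem 2. □

*Remark 1.* If $\mathcal X^{\rm strict}$ is empty, then $K\equiv+\infty$ by Theorem 1, so every control is formally optimal and none is interior. Assumption 1 does not exclude this, as shown by $\dot x=1$, $x_0=-1$, $g(x)=x$, $T=2$.

*Remark 2.* Since $u^M\to u$ in $L^1$, the conclusion of Theorem 2 also holds for $L^1$-local minimizers of finite cost.

## 5. REMOVAL OF THE CONSTRAINTS BY A CHANGE OF VARIABLES

The saturation functions of [1], which extend those of [11], can be written as

$$\phi_i(\nu)=\tanh(\|\nu\|)\,\frac{\nu}{G_i(\nu)}\quad(\nu\in\mathbb R^{m_i}\setminus\{0\}),\qquad\phi_i(0)=0$$

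Let $\phi=(\phi_1,\dots,\phi_p)$ and $\mathcal L=L^\infty([0,T],\mathbb R^m)$. The third main result is [1, Theorem 3], without the assumption that a minimizer exists.

**Theorem 3** (Unconstrained formulation). Under the assumptions of Theorem 2,

$$\operatorname*{arg\,min}_{u\in\mathcal U}K(u,\epsilon)=\phi\Big(\operatorname*{arg\,min}_{\nu\in\mathcal L}K(\phi(\nu),\epsilon)\Big)$$

*Proof.* The map $\phi_i$ preserves each ray from the origin, and $G_i(\phi_i(\nu))=\tanh\|\nu\|$. It is therefore a bijection from $\mathbb R^{m_i}$ onto $\{G_i<1\}$, with inverse $z\mapsto\operatorname{atanh}(G_i(z))\,z/\|z\|$ for $z\neq0$. Both maps are Borel. The same identity shows that $\nu$ is essentially bounded exactly when $\phi(\nu)\in\mathcal U^{\rm strict}$. Hence $\phi(\mathcal L)=\mathcal U^{\rm strict}$, and Corollary 1 applies with $\mathcal S=\mathcal U^{\rm strict}$. □

## 6. CONVERGENCE OF THE PENALIZED SOLUTIONS

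For completeness, we deduce the convergence statements of [1]. The argument is that of Fiacco and McCormick [2], followed by the convexity argument of [1].

**Corollary 2** (Convergence). Under the assumptions of Theorem 2, suppose that $J^*=\inf_{\mathcal X}J$ equals $\inf_{\mathcal X^{\rm strict}}J$, and that (3) has a solution $u_\epsilon$ for all small $\epsilon$. Then, as $\epsilon\downarrow0$,

$$J(u_\epsilon)\to J^*,\qquad\epsilon\big(P_g(u_\epsilon)+P_u(u_\epsilon)\big)\to0$$

Suppose further that $\mathcal X$ is convex, that $J^*$ is attained at $u^*\in\mathcal X$, and that for some $c>0$

$$c\|u-v\|_{L^2}^2\leqslant J(u)+J(v)-2J\Big(\frac{u+v}2\Big)\qquad\text{for all } u,v\in\mathcal X$$

Then $u_\epsilon\to u^*$ in $L^2$ and $x^{u_\epsilon}\to x^{u^*}$ uniformly.

*Proof.* For $w$ and $\theta$ as in the proof of Theorem 2, both penalties of $\theta w$ are finite, and

$$J^*\leqslant J(u_\epsilon)\leqslant K(u_\epsilon,\epsilon)\leqslant K(\theta w,\epsilon)\xrightarrow[\epsilon\downarrow0]{}J(\theta w)$$

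Let $\theta\uparrow1$, using Proposition 2 for $F_0=J$, and take the infimum over $w\in\mathcal X^{\rm strict}$. Both $J(u_\epsilon)$ and $K(u_\epsilon,\epsilon)$ tend to $J^*$, which gives the first two limits. Under the further assumptions, $J((u_\epsilon+u^*)/2)\geqslant J^*$, so $c\|u_\epsilon-u^*\|_{L^2}^2\leqslant J(u_\epsilon)-J^*\to0$. The states converge by (5). □

## 7. CONCLUSION

In the setting of [1], interiority reduces to two comparisons. A state that reaches a constraint pays a divergent integral. A control whose penalty is integrable but essentially unbounded is improved by switching it off on a small set.

The second comparison uses the freedom of the final state, and the fact that the input set does not depend on the state. With endpoint or mixed constraints, the switched-off control would need a correction to remain admissible. The margins obtained here also depend on $\epsilon$ and on the minimizer, and we make no claim about their behavior as $\epsilon\downarrow0$.

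## APPENDIX A: PROPERTIES OF THE GAUGES

Let $a>0$ be the radius of a closed ball centered at $0$ and contained in $\mathcal C_i$. Then $\|z\|/R\leqslant G_i(z)\leqslant\|z\|/a$, and positive homogeneity follows from the definition. Convexity gives $\lambda\mathcal C_i+\mu\mathcal C_i=(\lambda+\mu)\mathcal C_i$ for $\lambda,\mu>0$. Thus $G_i$ is subadditive, and $|G_i(z)-G_i(z')|\leqslant\|z-z'\|/a$.

Clearly $G_i\leqslant1$ on $\mathcal C_i$. Conversely, if $G_i(z)\leqslant1$, then $z/\lambda\in\mathcal C_i$ for all $\lambda>1$, because $\mathcal C_i$ is convex and contains $0$. Since $\mathcal C_i$ is closed, $z\in\mathcal C_i$.

## APPENDIX B: BOUNDED CONTROL PENALTIES

This appendix is not needed for Theorems 1–3. The hypotheses of [1] require $\gamma_u$ to diverge, but the proof of its Proposition 9 relies on the divergence of $\gamma_u'$. That variant also follows quickly from Proposition 2, this time with a contraction as in [1].

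**Proposition 4** (Penalties with infinite slope). Let Assumptions 1 and 2 hold, with $\mathcal X^{\rm strict}\neq\emptyset$. Let $\gamma_u$ be nonnegative, nondecreasing, convex and $C^1$ on $[0,1)$, with $\gamma_u'(s)\to+\infty$ as $s\uparrow1$. Set $\gamma_u(1)=\lim_{s\uparrow1}\gamma_u(s)$, which may be finite. Then every solution $u$ of (3) lies in $\mathcal U^{\rm strict}\cap\mathcal X^{\rm strict}$.

*Proof.* As in Theorem 2, $u$ has a finite cost, so $u\in\mathcal X^{\rm strict}$ by Theorem 1. Let $\Lambda$ be given by Proposition 2. Fix $i$ and $a\in(0,1)$, and suppose that $E=\{t : G_i(u_i(t))>a\}$ has positive measure. Obtain $v$ from $u$ by multiplying $u_i$ by $1-s$ on $E$, with $s>0$ small. By Proposition 2 and the convexity of $\gamma_u$,

$$0\leqslant K(v,\epsilon)-K(u,\epsilon)\leqslant s\,|E|\,\big[\Lambda R-\epsilon a\,\gamma_u'((1-s)a)\big]$$

Dividing by $s|E|$ and letting $s\downarrow0$ gives $\epsilon a\gamma_u'(a)\leqslant\Lambda R$. This fails for $a$ close to $1$, so $E$ is then a null set. □

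## REFERENCES

1. Malisani P, Chaplais F, Petit N. An interior penalty method for optimal control problems with state and input constraints of nonlinear systems. *Optimal Control Applications and Methods*, published online 2014. DOI: 10.1002/oca.2134.
2. Fiacco AV, McCormick GP. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley: New York, 1968.
3. Bonnans JF, Guilbaud T. Using logarithmic penalties in the shooting algorithm for optimal control problems. *Optimal Control Applications and Methods* 2003; **24**:257–278.
4. Alvarez F, Bolte J, Bonnans JF, Silva FJ. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Mathematical Programming* 2012; **135**:473–507.
5. Schiela A. Barrier methods for optimal control problems with state constraints. *SIAM Journal on Optimization* 2009; **20**(2):1002–1031.
6. Azmi B, De Marchi A. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.
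7. Malisani P. Interior point methods in optimal control problems of affine systems: convergence results and solving algorithms. arXiv:2308.16554, 2023.
8. Malisani P. Interior point methods in optimal control. arXiv:2309.01425, 2023.
9. Pontryagin LS, Boltyanskii VG, Gamkrelidze RV, Mishchenko EF. *The Mathematical Theory of Optimal Processes*. Interscience: New York, 1962.
10. Csörnyei M, Kirchheim B, O'Neil TC, Preiss D, Winter S. Universal singular sets in the calculus of variations. arXiv:math/0609216, 2006.
11. Graichen K, Petit N. Incorporating a class of constraints into the dynamics of optimal control problems. *Optimal Control Applications and Methods* 2009; **30**(6):537–561.
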